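# A SHORT PROOF OF THE AUDIT-SIZE THEOREM FOR FAIR RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure audit tests a ranking policy under finitely many attention curves, so it can miss a disparity that another curve would reveal. The main theorem of *Fair Ranking with Attention Uncertainty* bounds the number of curves needed to limit the missed disparity, and determines this number for two groups with equal targets. The original proof passes by linear-programming duality to an $\ell_1$ approximation problem, solves that problem, and transfers the answer back. We give a direct proof in about half a page, for arbitrary targets and overlapping groups and with the same constants. It uses only the triangle inequality and the fact that fewer than $N$ homogeneous linear equations in $N$ unknowns have a nonzero solution. The direct approach also shows that, for small blind spots, the lower bound is tight within a factor of three for all targets.

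## 1 INTRODUCTION

An audit sees only what it checks. Exposure fairness compares the attention that a group receives in a ranking with a target share, under an assumed distribution of attention over positions (Biega et al., 2018; Singh & Joachims, 2018). Anonymous (2026), called the *source paper* below, asks how many such attention curves must be checked to guarantee disparity at most $\beta$ under every monotone curve. Its Theorem 5 answers this question by counting geometrically growing blocks of positions. That theorem is our subject.

Why are four curves too few to guarantee disparity $\frac1{12}$ on a list of ten? Let two groups, A and B, each have target $\frac12$. Show A at position $j$ with probability $\frac12+y_j$, where $y_9=y_{10}=0$ and $y$ is constant on each of
$$\{1\},\quad\{2\},\quad\{3\},\quad\{4,5\},\quad\{6,7,8\}.$$
Four checks impose four homogeneous equations on five heights, so some nonzero $y$ passes them all. Rescale it so that a height of largest magnitude equals $\frac12$. If this happens on $\{4,5\}$, then $y_4+y_5=1$. Yet disparity at most $\frac1{12}$ among the top three and among the top five positions would force $y_4+y_5\le\frac3{12}+\frac5{12}$. The other four sets fail in the same way.

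This example already contains the general lower bound. The note provides:

1. **A direct proof.** We prove both bounds of the theorem by working with a policy's deviations from its targets, without duality or approximation theory (Section 3).
2. **The accompanying results.** We recover the exact audit size for equal targets, the $\ell_1$ width of the prefix curves, and the logarithmic growth of the audit size (Section 4.1).
3. **A bound uniform in the targets.** The two bounds of the theorem can differ by an arbitrarily large factor. For small blind spots, we show that the lower one has the right order (Section 4.2).

## 2 Setting

**Policies and groups.** A query consists of items and groups $G_1,\dots,G_m$ of items, which may overlap. A policy is a random list of $k$ distinct items. The *occupancy* $x_{g,j}\in[0,1]$ is the probability that the $j$th item lies in $G_g$. Each group has a target $p_g\in[0,1]$, and we put
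$$p_+=\max_g\max(p_g,1-p_g),\qquad p_-=\max_g\min(p_g,1-p_g).$$

**Deviations.** The *deviation vector* of group $g$ is the vector $y\in\mathbb R^k$ with $y_j=x_{g,j}-p_g$. For any $y\in\mathbb R^k$, we write $Y_r=y_1+\dots+y_r$ and $Y_0=0$.

**Attention curves and disparity.** A *curve* is a vector with $v_1\ge\dots\ge v_k\ge0$ and $\sum_jv_j=1$. The disparity of group $g$ under $v$ is $|\langle v,x_g\rangle-p_g|=|\langle v,y\rangle|$. The *prefix curve* $u^r$ is uniform on the first $r$ positions, so the disparity under it is $|Y_r|/r$.

**Audits and blind spots.** An *audit* is a finite set of curves. A policy *passes* if $\langle v,y\rangle=0$ for each checked curve $v$ and each group's deviation vector $y$. The audit has *blind spot at most* $\beta$ on a query if
$$|Y_r|\le\beta r\qquad(1\le r\le k)\tag{1}$$
for every group under every passing policy. This is the same as bounding the disparity under all curves. Indeed, with $v_{k+1}=0$, condition (1) gives
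$$|\langle v,y\rangle|=\Big|\sum_r(v_r-v_{r+1})Y_r\Big|\le\beta\sum_r r(v_r-v_{r+1})=\beta .$$
Let $q^\star$ be the least size of an audit with blind spot at most $\beta$ on all queries with the given targets.

## 3 The Smallest Audit

This section states the theorem and compares the two proofs. The complete new proof is Appendix A.

### 3.1 Blocks and the number of curves

Fix a level $0\le t<\frac12$, and let $\gamma=\frac{1+2t}{1-2t}$. Define
$$c_0=0,\qquad c_{i+1}=\lfloor\gamma c_i\rfloor+1,\qquad d_i=\min(\lfloor\gamma c_i\rfloor,k),$$
and let $N(k,t)$ be the largest $i$ with $c_i\le k$. The intervals $[c_i,d_i]$ with $1\le i\le N(k,t)$ partition $\{1,\dots,k\}$. They are the *blocks* of the source paper, and the *endpoint curve* of a block $[c,d]$ is $\frac12(u^c+u^d)$.

By construction, $d_i\le\gamma c_i$ and $c_i>\gamma c_{i-1}$. Clearing the denominator of $\gamma$ turns these into
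$$d_i-c_i\le 2t\,(d_i+c_i),\tag{2}$$
$$c_i-c_{i-1}>2t\,(c_i+c_{i-1}).\tag{3}$$

**Theorem 1** (Audit size; Theorem 5 of Anonymous, 2026)**.** *For arbitrary targets and groups and for $0\le\beta<p_-$,*
$$N\Big(k,\frac{\beta}{2p_-}\Big)\le q^\star\le N\Big(k,\frac{\beta}{2p_+}\Big).$$
*The endpoint curves at level $\beta/(2p_+)$ give the upper bound. The lower bound holds even if the checks $\langle v,y\rangle=0$ may use arbitrary vectors $v\in\mathbb R^k$.*

Inequality (2) gives the upper bound. An endpoint check makes a weighted average of $Y_c$ and $Y_d$ vanish, and within the block $Y_r$ cannot move far from that average. Inequality (3) gives the lower bound. Too few checks must miss some step vector, and across its largest step $Y$ moves too far for (1) to hold at both ends.

### 3.2 Comparison with the original proof

Table 1 lists the steps of the original proof and what replaces them.

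Table 1: **The two proofs of Theorem 1.** Numbered results in the middle column belong to the source paper.

| Step | Source paper | This note |
|---|---|---|
| Passing to $\ell_1$ approximation | Linear-programming duality (Theorem 3, Corollary C.8) | Not needed |
| Reducing to equal targets | Comparison of support functions (Corollaries C.10, C.11) | Not needed |
| Matching the two counts | Longest chains equal smallest covers (Lemma D.2) | One recursion serves both bounds |
| Upper bound | Duality again, then a threshold analysis (Theorem D.3) | One triangle inequality |
| Lower bound | Best approximants, their weighted differences, and a perturbation argument for independence (Theorem D.5) | One kernel vector and one triangle inequality |
| Building a policy | Independent memberships (Proposition C.9) | The same construction |

The main change is in the lower bound. The source paper shows that a successful audit must span a large subspace. We instead construct a policy that defeats a given small audit, by solving one homogeneous linear system.

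## 4 Consequences and an Extension

### 4.1 Results that accompany the theorem

The source paper attaches three further statements to its theorem (Proposition C.9 and Corollaries D.6 and D.7). Each has a short proof here, given in Appendix B.

**Corollary 2** (Disjoint groups)**.** *Suppose that the targets sum to one. The lower bound of Theorem 1 holds on each query whose groups partition the items and contain at least $k$ items each. For two such groups with equal targets and $0\le\beta<\frac12$, the smallest audit has exactly $N(k,\beta)$ curves.*

**Corollary 3** (Width of the prefix curves)**.** *For $0\le t<\frac12$, the least dimension of a subspace of $\mathbb R^k$ within $\ell_1$ distance $2t$ of every prefix curve is $N(k,t)$.*

**Proposition 4** (Logarithmic growth)**.** *For $0<t\le\frac14$,*
$$\frac{\log(1+kt)}{16t}\le N(k,t)\le\frac{4\log(1+kt)}{t}.$$

### 4.2 Unequal targets

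For fixed small $\beta>0$ and large $k$, Proposition 4 shows that the bounds of Theorem 1 differ by a factor of order $p_+/p_-$. For $m\ge2$ groups with target $1/m$, this ratio is $m-1$. The next result removes the dependence on the ratio. It uses the fact that each group's deviations are bounded by $p_-$ on one side.

**Proposition 5** (The lower bound is tight within a factor of three)**.** *If $0<\beta\le p_-/2$, then*
$$q^\star\le3N\Big(k,\frac{\beta}{2p_-}\Big),$$
*and prefix curves suffice for this bound.*

In this range, $q^\star$ therefore has order $\frac{p_-}{\beta}\log\big(1+\frac{k\beta}{p_-}\big)$, with absolute constants.

## 5 Related Work

The theorem, the blocks, the endpoint curves, and the constructions that turn occupancies into policies are due to Anonymous (2026). We know of no other earlier proof. Our upper bound is the direct form of an $\ell_1$ identity stated without derivation in Section 3.3 of that paper, and a similar averaging appears in the proof of its Proposition D.10. Our lower bound uses the same intervals and ratio condition as its Theorem D.5. It can be viewed as a primal counterpart of that argument, or as an extension of the two-step vectors used against a single curve in its Theorem C.2.

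Intersecting a test space with the kernel of the measurements is a classical idea. It is the usual proof that Bernstein widths bound Gelfand widths from below (Pinkus, 1985; see also Krieg et al., 2024, Proposition 4). Step functions and splines are standard test spaces in that theory. The closest general results concern $L^\infty$ widths under total positivity (Micchelli & Pinkus, 1977) and approximation numbers of Hardy-type operators (Evans et al., 1998). We use none of these results. Our contribution is to apply the dimension count to the ranking problem itself, where it makes the passage through widths unnecessary.

Geometric partitions with $O(\log(1+kt)/t)$ parts are familiar from the approximation of monotone distributions (Birgé, 1987; Daskalakis et al., 2013). In a different audit model with noisy labels, Fitas (2026) obtains a logarithmic lower bound from perturbations on disjoint geometric scales.

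## 6 Limitations and Conclusion

Both halves of the audit-size theorem follow from comparing the change in $Y$ across an interval $(a,b]$ with the allowance $\beta(a+b)$ at its ends. Making this comparison on the policy itself removes duality and the reduction to equal targets.

Like the original theorem, our results concern exact checks. We neither use nor reprove the source paper's duality formulas for the blind spot of a given audit (its Theorems 3 and 4) or its results at positive tolerance. We also do not determine the exact value of $q^\star$ for unequal targets.

## REFERENCES

Anonymous. Fair ranking with attention uncertainty. Submission to ICLR 2027, 2026.

Asia J. Biega, Krishna P. Gummadi, and Gerhard Weikum. Equity of attention: Amortizing individual fairness in rankings. In *Proceedings of SIGIR*, pp. 405–414, 2018.

Lucien Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15(3):1013–1022, 1987.

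Constantinos Daskalakis, Ilias Diakonikolas, Rocco A. Servedio, Gregory Valiant, and Paul Valiant. Testing $k$-modal distributions: Optimal algorithms via reductions. In *Proceedings of SODA*, 2013. arXiv:1112.5659.

W. D. Evans, D. J. Harris, and J. Lang. Two-sided estimates for the approximation numbers of Hardy-type operators in $L^\infty$ and $L^1$. *Studia Mathematica*, 130(2):171–192, 1998.

Ricardo Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

David Krieg, Erich Novak, and Mario Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

Charles A. Micchelli and Allan Pinkus. On $n$-widths in $L^\infty$. *Transactions of the American Mathematical Society*, 234(1):139–174, 1977.

Allan Pinkus. *n-Widths in Approximation Theory*. Springer-Verlag, 1985.

Ashudeep Singh and Thorsten Joachims. Fairness of exposure in rankings. In *Proceedings of KDD*, pp. 2219–2228, 2018.

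## APPENDIX ROADMAP

Appendix A proves Theorem 1 from the definitions and inequalities (2) and (3). Appendix B proves the statements of Section 4, none of which is needed for the theorem.

## A PROOF OF THEOREM 1: THE SMALLEST AUDIT

Since $0\le\beta<p_-\le p_+$, both levels $\beta/(2p_\pm)$ lie in $[0,\frac12)$.

**Upper bound.** Take $t=\beta/(2p_+)$ and check the endpoint curve of every block. Let $y$ be a group's deviation vector under a passing policy, so that $|y_j|\le p_+$ for all $j$. Let $r$ lie in the block $[c,d]$. The check for this block says that $Y_c/c+Y_d/d=0$, that is, $dY_c+cY_d=0$. Hence
$$\begin{aligned}(c+d)\,|Y_r|&=\big|d(Y_r-Y_c)+c(Y_r-Y_d)\big|\\&\le p_+\big(d(r-c)+c(d-r)\big)=p_+\,r\,(d-c).\end{aligned}\tag{4}$$
By (2), $p_+(d-c)\le\beta(c+d)$. Thus $|Y_r|\le\beta r$, which is (1).

**Lower bound.** Take $t=\beta/(2p_-)$ and $N=N(k,t)$, and suppose that fewer than $N$ vectors are checked. Consider the vectors that are constant on each of the intervals $(c_0,c_1],\dots,(c_{N-1},c_N]$ and vanish after $c_N$. They form a space of dimension $N$, so some nonzero $y$ among them is orthogonal to every checked vector. Scale it so that $\max_j|y_j|=p_-$, and let $(a,b]$ be one of the $N$ intervals on which this maximum is attained. By (3),
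$$|Y_a|+|Y_b|\ \ge\ |Y_b-Y_a|\ =\ p_-(b-a)\ >\ \beta a+\beta b.\tag{5}$$
So $|Y_r|>\beta r$ for $r=a$ or $r=b$. This $r$ is not $0$, because $Y_0=0$. Thus $y$ violates (1).

It remains to realize $y$ by a policy. Choose $g$ with $\min(p_g,1-p_g)=p_-$. Set $x_{g,j}=p_g+y_j$, and $x_{h,j}=p_h$ for $h\ne g$. All these numbers lie in $[0,1]$. Take the query with one item $(j,T)$ for each position $j$ and each $T\subseteq\{1,\dots,m\}$, where $(j,T)$ belongs to exactly the groups in $T$. At position $j$, show $(j,T_j)$, where $T_j$ contains each $h$ independently with probability $x_{h,j}$. The items shown are distinct, group $g$ has deviation vector $y$, and every other group has deviation vector $0$. This policy passes the audit and violates (1). □

## B PROOFS FOR SECTION 4

*Proof of Corollary 2.* Take $g$ and $y$ from the lower bound in Appendix A. Set $x_{g,j}=p_g+y_j$, and $x_{h,j}=p_h(1-x_{g,j})/(1-p_g)$ for $h\ne g$. At each position, these numbers are nonnegative and sum to one. At position $j$, show the $j$th item of group $h$ with probability $x_{h,j}$. Group $h\ne g$ has deviation vector $-\frac{p_h}{1-p_g}\,y$, so the policy passes, while group $g$ violates (1). For two equal targets, $p_+=p_-=\frac12$ and the two bounds agree. □

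*Proof of Corollary 3.* Let $L$ be a subspace with $\dim L<N(k,t)$. Choose a step vector $y\perp L$ as in Appendix A, now scaled to $\max_j|y_j|=1$. The calculation (5) gives a depth $r$ with $|Y_r|>2tr$. Then every $w\in L$ satisfies
$$\|u^r-w\|_1\ge|\langle u^r-w,y\rangle|=|Y_r|/r>2t.$$

Conversely, let $r$ lie in a block $[c,d]$, and put $w=\frac{cd}{r(c+d)}(u^c+u^d)$. For every $y\in[-1,1]^k$, the inequality in (4) and then (2) give
$$|\langle u^r-w,y\rangle|=\frac{|d(Y_r-Y_c)+c(Y_r-Y_d)|}{r(c+d)}\le\frac{d-c}{d+c}\le2t.$$
Taking $y$ to be the sign vector of $u^r-w$ gives $\|u^r-w\|_1\le2t$. So the span of the $N(k,t)$ endpoint curves has the required property. □

*Proof of Proposition 4.* Put $\eta=\gamma-1=\frac{4t}{1-2t}\in[4t,8t]$ and $z_i=1+\eta c_i$. The recursion for $c_i$ becomes $z_0=1$ and $z_{i+1}=z_i+\eta\lfloor z_i\rfloor$. Since $z/2\le\lfloor z\rfloor\le z$ for $z\ge1$, we get $(1+\eta/2)^i\le z_i\le(1+\eta)^i$.

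Let $N=N(k,t)\ge1$. From $c_N\le k<c_{N+1}$ and $N+1\le2N$,
$$(1+\eta/2)^N\le1+\eta k\le(1+\eta)^{2N}.$$
Take logarithms, and use the following three estimates:
$$\log(1+\eta/2)=-\log(1-2t)\ge2t,\qquad\log(1+\eta)\le8t,$$
$$\log(1+kt)\le\log(1+\eta k)\le8\log(1+kt).$$
They give $2tN\le8\log(1+kt)$ and $\log(1+kt)\le16tN$. □

*Proof of Proposition 5.* Put $\varepsilon=\beta/p_-\le\frac12$. Cut $\{1,\dots,k\}$ into intervals starting at $s_1=1$ and $s_{i+1}=\lfloor(1+\varepsilon)s_i\rfloor+1$. Each interval $[c,d]$ has $d-c\le\varepsilon c$. Check $u^d$ for each of them.

*The blind spot.* Under a passing policy, every group has $Y_{c-1}=Y_d=0$ for each interval $[c,d]$. Since $\min(p_g,1-p_g)\le p_-$, we may assume that $y_j\ge-p_-$ for all $j$, after replacing $y$ by $-y$ if necessary. For $c\le r<d$, this gives
$$-p_-(r-c+1)\le Y_r\le p_-(d-r).$$
Hence $|Y_r|\le p_-(d-c)\le\beta c\le\beta r$, which proves (1).

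*The number of checks.* At level $\beta/(2p_-)$, we have $\gamma=\frac{1+\varepsilon}{1-\varepsilon}$. This is at most $(1+\varepsilon)^3$, because $(1+\varepsilon)^2(1-\varepsilon)=1+\varepsilon(1-\varepsilon-\varepsilon^2)\ge1$. Therefore $s_{i+3}>\gamma s_i$. A block $[c_j,d_j]$ at this level has $d_j\le\gamma c_j$, so it contains at most three of the $s_i$. The audit thus has at most $3N(k,\beta/(2p_-))$ curves. □
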